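# Learning with Randomly Biased Complementary Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complementary label names one class that an example does not have. Let $Q$ be the $c\times c$ matrix of probabilities with which true labels turn into complementary ones. If $Q$ is uniform, about $c$ complementary labels are worth one true label. Yu, Liu, Gong and Tao observed that a randomly generated bias closes much of this gap, even when $Q$ is singular. Existing guarantees do not explain this, because they either invert $Q$ or need deterministic labels. We determine what random bias is worth for large $c$, in the minimax sense and with no assumption on the data distribution. (1) Suppose each class draws its complementary labels from a short random list, with all probabilities bounded below $1/2$. Then a constant number of complementary labels replaces a true label, down to an excess risk polynomially small in $c$, although a constant fraction of the columns of $Q$ vanish. The threshold $1/2$ is sharp, and a polynomial floor is unavoidable. (2) Under dense random bias, the minimax excess risk for $2^d$ classifiers and $n$ examples passes through three regimes: $\sqrt{d/n}$, then $(d/(cn))^{1/4}$, then $\sqrt{cd/n}$ up to a logarithmic factor. Bias first saves the whole factor $c$ and then loses all of it. (3) An unknown sparse $Q$ costs a number of true labels per class that depends on neither $c$ nor $d$.

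## 1 Introduction

Ruling out a class is often easier than finding the right one. Ishida et al. [2] showed that classifiers can be trained from such complementary labels when the excluded class is chosen uniformly. A uniform exclusion says very little when there are many classes, and the resulting methods perform poorly at a hundred classes [6].

Yu, Liu, Gong and Tao [1] allowed the annotator to be biased. They generated transition matrices at random in two ways. In the dense setting ("without0"), each class spreads unequal probabilities over all other classes. In the sparse setting ("with0"), each class uses only three or five labels. Both improved on uniform labels. Sparse bias came close to true labels on CIFAR100, and a singular matrix lost nothing on MNIST. Mai et al. [6] recently built an annotation protocol for many classes on short random lists.

These observations raise a basic question: **when is a biased complementary label as good as a true label?** Arguments based on $Q^{-1}$ cannot answer it. With $k$ labels per class, about $e^{-k}c$ labels are never used. The matrices that work best are therefore singular with high probability, and they admit no unbiased risk estimator.

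We answer the question for both kinds of random bias. The table gives the order of the sample size that is necessary and sufficient for a small excess risk $\varepsilon$ over $2^d$ classifiers.

| Labels | Sample size |
|---|---|
| true | $d/\varepsilon^2$ |
| uniform complementary | $cd/\varepsilon^2$ |
| sparse bias, largest probability below $1/2$ | $d/\varepsilon^2$ for $\varepsilon\ge c^{-\theta}$; no sample size suffices for $\varepsilon\ll c^{-1/2}$ |
| sparse bias, largest probability above $1/2$ | not $O(d)$, even for constant $\varepsilon$ |
| dense bias, $\varepsilon\ge c^{-1/2}$ | $d/\varepsilon^2$ |
| dense bias, $c^{-1}\le\varepsilon\le c^{-1/2}$ | $d/(c\varepsilon^4)$ |
| dense bias, $\varepsilon\le c^{-1}$ | $cd/\varepsilon^2$ |

The dense entries may be off by a factor $\log c$ when $\varepsilon\lesssim\sqrt{\log c}/c$. For $k$ equally likely labels, $\theta$ is any number below $\log(k-1)/\log(k(k-1))$. This bound exceeds $0.38$ at $k=3$ and tends to $1/2$.

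The upper bounds are attained by empirical risk minimization with a modified loss. They need neither anchor points nor a well-specified model. The lower bounds hold for every learner.

## 2 Related Work

**Learning with complementary labels.** Unbiased risk estimators for uniform labels appear in [2, 3], and their high variance is studied in [4]. Yu et al. [1] prove consistency of their method for invertible $Q$. Lin and Lin [5] allow singular $Q$. Their bound can vanish only for deterministic labels, and they leave the other case open. Mai et al. [6] give a Fano-type lower bound in terms of conditional entropy. To our knowledge, no earlier work gives the minimax rate for either random setting.

**Learning with noisy labels.** The guarantees for loss correction in [7, 8, 9] require an inverse of $Q$. For singular $Q$, linear classification can be hard for statistical query algorithms [10]. Our results concern sample size, not running time.

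**Tools.** Section 4 adapts the known duality between moduli of continuity and linear estimators [11, 12, 13] to classification. Entrywise approximate inverses were used for topic models in [14]. Sketching [15] and private frequency estimation [16] design channels whose error barely depends on the alphabet size. Our sparse analysis draws on tree arguments for sparse matrices [17, 18] and on the scarcity of nearby cycles in random graphs [19]. Our dense analysis uses the resolvent method at the hard edge [20] and the distance method of [21]. The main new results are Theorems 2 and 3.

## 3 Problem Setup

Let $(X,Y)$ have an arbitrary distribution on $\mathcal X\times[c]$, where $c\ge3$. As in [1], the complementary label satisfies
$$P(\bar Y=j\mid X,\,Y=i)=Q_{ij},\qquad Q_{ii}=0 .$$
Write $\Delta$ for the probability simplex in $\mathbb R^c$. If $p(x)\in\Delta$ is the posterior of $Y$, then $Q^\top p(x)$ is the posterior of $\bar Y$. The risk of a classifier is $R(f)=P(f(X)\ne Y)$. The learner sees $n$ independent copies of $(X,\bar Y)$ and, until Section 7, knows $Q$.

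Let $1\le d\le n$ be an integer. A class $\mathcal F$ has *size $d$* if it labels any $n$ points in at most $2^d$ ways. For example, a class of Natarajan dimension $d_N$ has size $O(d_N\log(nc))$. The minimax excess risk is
$$\mathcal E_n(Q,d)=\sup_{\mathcal F\text{ of size }d}\ \inf_{\hat f}\ \sup_{P_{XY}}\Big(\mathbb E R(\hat f)-\inf_{f\in\mathcal F}R(f)\Big).$$
The learner may be randomized and may output a classifier outside $\mathcal F$. We make the usual measurability assumptions.

We study two random models. In both, the data distribution may depend on the realized $Q$.

**Sparse bias.** Independently, each class $i$ receives a uniformly random ordered list of $k$ distinct labels from $[c]\setminus\{i\}$. A transition matrix is *supported on the lists* if $Q_{ij}=0$ whenever $j$ is not in the list of $i$.

**Dense bias.** Fix $\Lambda\ge1$ and a probability vector $\pi\in\mathbb R^{c-1}$ with
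$$\max_l\pi_l\le\frac\Lambda c,\qquad \gamma:=c\sum_l\Big(\pi_l-\frac1{c-1}\Big)^2\ge\frac1\Lambda .$$
The off-diagonal entries of each row are an independent uniformly random permutation of $\pi$. The choice in [1], three equal groups with total probabilities $0.6$, $0.3$ and $0.1$, satisfies this with $\Lambda=3$.

"With high probability" means with probability tending to one as $c\to\infty$. Unmarked norms are Euclidean or operator norms.

## 4 Methodology

This section reduces the learning problem to one function of $Q$. It applies to every row-stochastic matrix.

### 4.1 A Modulus of the Transition Matrix

For $q,q'\in\Delta$, let $D(q,q')^2=\sum_j(q_j-q_j')^2/(q_j+q_j')$, with $0/0=0$. Let $H^2=\sum_j(\sqrt{q_j}-\sqrt{q_j'})^2$. We use the standard inequalities
$$\tfrac12\|q-q'\|_1^2\le D^2\le\|q-q'\|_1,\qquad H^2\le D^2\le2H^2\le2\,\mathrm{KL}(q\|q').\tag{1}$$
Define
$$\omega(t)=\max\big\{\|p-p'\|_\infty:\ p,p'\in\Delta,\ D(Q^\top p,Q^\top p')\le t\big\}.$$

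Moving $p$ and $p'$ toward their midpoint scales $\|p-p'\|_\infty$ and $D$ by the same factor. Hence $\omega(t)/t$ is nonincreasing. Since $\omega(\sqrt2)=1$, we have $\omega(t)\ge t/\sqrt2$ for $t\le1$. It also follows that, for all $p,p'\in\Delta$ and $t>0$,
$$\|p-p'\|_\infty\le\omega(t)\big(1+D(Q^\top p,Q^\top p')^2/t^2\big).\tag{2}$$

### 4.2 Learning with a Modified Loss

Given a matrix $B$, let predicting $i$ on an example with complementary label $j$ cost $1-B_{ji}$. The empirical minimizer is
$$\hat f_B\in\arg\max_{f\in\mathcal F}\sum_{l=1}^nB_{\bar Y_l,f(X_l)}.$$
The unbiased estimator takes $B=Q^{-1}$. We allow a small bias instead.

**Lemma 1.** *Let $0<t\le1$ and $\kappa=t^2/(4\omega(t))$. There is a matrix $B$ such that, for all $i,y$ and both signs,*
$$\sum_jQ_{yj}\exp\big(\pm\kappa(B_{ji}-1[y=i])\big)\le e^{t^2/8}.$$

These constraints are convex in $B$.

**Theorem 1.** *For every $Q$ and all $n\ge d\ge1$,*
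$$\tfrac1{48}\,\omega\big(\sqrt{d/n}\big)\le\mathcal E_n(Q,d)\le24\,\omega\big(\sqrt{d/n}\big).$$
*The upper bound is attained by $\hat f_B$, with $B$ from Lemma 1 at $t=\sqrt{d/n}$.*

The same modulus controls the method of [1], which fits $Q^\top g(x)$ to the complementary labels by cross-entropy.

**Corollary 1.** *Let $g:\mathcal X\to\Delta$ have excess cross-entropy $\mathcal K=\mathbb E\,\mathrm{KL}(Q^\top p(X)\|Q^\top g(X))$. Then the risk of $\arg\max_ig_i$ exceeds the Bayes risk by at most $4\omega(\sqrt{2\mathcal K})$.*

Appendix A contains the three proofs.

**Examples.** For true labels, (1) gives $\omega(t)=t/\sqrt2$ for $t\le1$, so the rate is $\sqrt{d/n}$. For uniform complementary labels, $(Q^\top p)_j=(1-p_j)/(c-1)$. Then $D^2\ge\|p-p'\|_\infty^2/(2(c-1))$, and two vertices of $\Delta$ have $D^2=2/(c-1)$. The rate is therefore $\min\{1,\sqrt{cd/n}\}$.

## 5 Identification under Sparse Bias

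We replace invertibility by a weaker property. Call $Q$ *$(K,\eta)$-invertible* if some matrix $B$ satisfies $|B_{ji}|\le K$ and $|(QB-I)_{yi}|\le\eta$ in all entries. This is equivalent to
$$\|v\|_\infty\le K\|Q^\top v\|_1+\eta\|v\|_1\qquad\text{for all }v\in\mathbb R^c.\tag{3}$$
Indeed, the right side is the support function of the compact convex set $\{Qb+r:\|b\|_\infty\le K,\ \|r\|_\infty\le\eta\}$. So (3) says that this set contains every basis vector. By (1), inequality (3) gives $\omega(t)\le\sqrt2Kt+2\eta$.

**Theorem 2.** *Under sparse bias, each of the following holds with high probability, simultaneously for all $n\ge d\ge1$. In (a)–(c), $k$ is fixed.*

*(a) Fix $w\in[1/k,1/2)$ and*
$$\theta<\theta_*:=\frac{\log((1-w)/w)}{\log(k(k-1))}.$$
*Every $Q$ supported on the lists with entries at most $w$ is $\big(\frac3{1-2w},c^{-\theta}\big)$-invertible. Hence*
$$\frac1{68}\sqrt{\frac dn}\le\mathcal E_n(Q,d)\le\frac{102}{1-2w}\sqrt{\frac dn}+48c^{-\theta}.$$

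*(b) Fix $M\ge1$ and a probability vector $(w_1,\dots,w_k)$ with $w_1>1/2$. If every class gives probability $w_l$ to its $l$-th label, then $\mathcal E_n(Q,d)\ge(2w_1-1)/48$ whenever $n\le Md$.*

*(c) Every $Q$ supported on the lists has at least $e^{-k}c/2$ zero columns, and $\mathcal E_n(Q,d)\ge\frac1{48}\sqrt{e^{-k}/c}$.*

*(d) Let $k=k(c)$ be any sequence with $3\le k\le c/2$, and give all listed labels probability $1/k$. Then $Q$ is $(7,c^{-1/13})$-invertible.*

The proof is in Appendix B. The threshold has the following explanation. A change in the probability of one class can be hidden only by changing classes that share its labels, and those changes must be hidden in turn. If all entries are below $1/2$, the required mass grows geometrically until the affected classes fill the graph. The initial change must then have been tiny. If the largest entry exceeds $1/2$, the required mass can decay.

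The floor in (c) needs a distribution on which every classifier makes errors. The next result shows that the floor is at most proportional to the best risk. It also retains the fast rates known for true labels.

**Corollary 2.** *Let $Q$ be $(K,\eta)$-invertible through $B$, with $K\ge1$ and $\eta\le1/8$. Let $\mathcal F$ be finite, $R^*=\min_{\mathcal F}R$ and $L=\log(|\mathcal F|/\delta)$. With probability at least $1-\delta$,*
$$R(\hat f_B)\le(1+8\eta)R^*+8K\sqrt{R^*L/n}+22K^2L/n.$$

Appendix D gives the proof.

## 6 Convergence Analysis under Dense Bias

Dense bias has no floor, but its benefit depends on the sample size. Define
$$\psi_n=\begin{cases}\sqrt{d/n},&d\le n\le cd,\\[2pt] (d/(cn))^{1/4},&cd\le n\le c^3d,\\[2pt] \sqrt{cd/n},&n\ge c^3d.\end{cases}$$

**Theorem 3.** *Fix $\Lambda\ge1$ and $\delta>0$. There is $C=C(\Lambda,\delta)$ with the following property for all large $c$. Under dense bias, with probability at least $1-\delta$, simultaneously for all $n\ge d\ge1$,*
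$$\psi_n/C\le\mathcal E_n(Q,d)\le C\sqrt{\log c}\ \psi_n .$$
*The factor $\sqrt{\log c}$ can be dropped whenever $n\le c^3d/\log^2c$.*

The proof is in Appendix C. The first regime is that of true labels, and the third is that of uniform complementary labels. The middle regime comes from the many small singular values of a square random matrix. For each scale $s$ between about $1/c$ and $1$, they allow one posterior probability to move by about $\sqrt{s/c}$ while the law of $\bar Y$ moves by only about $s/\sqrt c$.

**Remark.** Suppose $QB=I$ and $\sum_jQ_{yj}B_{ji}^2\le V$ for all $i,y$. Cauchy–Schwarz gives $\omega(t)\le\sqrt{2V}\,t$, so the third regime forces $V$ to be at least of order $c$. The unbiased estimator thus has a worst-case second moment of order at least $c$, while the optimal rate in the first regime does not depend on $c$.

## 7 Estimating $Q$

Now let $Q$ be unknown. We are given $m$ further independent examples that carry both labels. Let $\hat J$ be the empirical distribution of their pairs $(Y,\bar Y)$. For a distribution $J$ on such pairs, put
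$$\mathrm{bias}_J(B)=\sum_y\max_i\Big|\sum_jJ_{yj}\big(B_{ji}-1[y=i]\big)\Big|.$$
Let $\hat B$ minimize $\mathrm{bias}_{\hat J}$ over $[-K,K]^{c\times c}$. This is a linear program.

**Theorem 4.** *Suppose $Q$ is $(K,\eta)$-invertible with $K\ge1$ and has at most $k$ nonzero entries per row. For every distribution and every class of size $d$,*
$$\mathbb ER(\hat f_{\hat B})-\inf_{\mathcal F}R\le2\eta+8K\sqrt{kc/m}+7K\sqrt{d/n}.$$

The proof is in Appendix D. In the setting of Theorem 2(a), an average of $O(k/\varepsilon^2)$ true labels per class therefore suffices for excess risk $O(\varepsilon)$, for any $\varepsilon\ge c^{-\theta}$ and however large $\mathcal F$ is.

## 8 Discussions

**Unused labels.** Yu et al. [1] advise that every class must occur as a complementary label. Theorem 2 shows that, for large $c$, a constant fraction can be missing at a polynomially small cost.

**Concentrated rows.** Lowering the entropy of the rows does not always help. The probabilities $(1/3,1/3,1/3)$ cost a bounded factor relative to true labels. The probabilities $(0.6,0.2,0.2)$ cost an unbounded factor in the worst case.

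**Designed matrices.** Let $c\equiv3\pmod4$ be prime. Set $Q_{ij}=2/(c-1)$ when $j-i$ is a nonzero square modulo $c$, and $Q_{ij}=0$ otherwise. The matrix $\chi$ of Legendre symbols of $j-i$ is skew-symmetric, and $\chi\chi^\top=cI-\mathbf 1\mathbf 1^\top$. So $\|Q^\top v\|^2=(c+1)\|v\|^2/(c-1)^2$ for $v\perp\mathbf 1$, which gives $\omega(t)\le2t$ for all $t$. Shuffling the off-diagonal entries of each row produces dense random bias. The slowdown in Theorem 3 is therefore caused by the random arrangement.

**Limitations.** The results are asymptotic in $c$ and concern worst-case distributions. They do not show that gradient methods find the minimizer. Theorem 2(a) needs a cap on the probabilities that the experiments in [1] do not impose. We have not settled the boundary case $w=1/2$ or the exact exponent of the floor. For dense $Q$, Theorem 4 requires of order $c^2$ true labels.

## 9 Conclusion

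Random bias can remove the factor $c$ that separates complementary labels from true labels, without invertibility and without assumptions on the data. Sparse bias does so when its probabilities stay below one half, down to a polynomially small floor. Dense bias does so down to excess risk $c^{-1/2}$, and its advantage is gone at excess risk $1/c$.

## A Proofs of Lemma 1, Theorem 1 and Corollary 1

**Proof of Lemma 1.** Maximizing each coordinate separately shows that
$$D(q,q')^2=\max_{\beta\in[-1,1]^c}\sum_j\big[2\beta_j(q_j-q_j')-\beta_j^2(q_j+q_j')\big].$$
In particular, $D^2$ is jointly convex. Fix $i$, and write $\omega=\omega(t)$, $q=Q^\top p$ and $q'=Q^\top p'$. By (2),
$$\max_{p,p'}\min_\beta\Big\{p_i-p_i'-\frac\omega{t^2}\sum_j\big[2\beta_j(q_j-q_j')-\beta_j^2(q_j+q_j')\big]\Big\}\le\omega .$$
The expression is linear in $(p,p')$ and convex in $\beta$. By the minimax theorem, a single $\beta$ works for all $p,p'$. Put
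$$b=2\omega\beta/t^2,\qquad u_y=\sum_jQ_{yj}b_j-1[y=i],\qquad s_y=\kappa\sum_jQ_{yj}b_j^2 .$$
Taking $p=e_y$ and $p'=e_{y'}$ gives $(s_y-u_y)+(s_{y'}+u_{y'})\le\omega$. With $a=\omega/2-\max_{y'}(s_{y'}+u_{y'})$, we obtain $|u_y+a|+s_y\le\omega/2$ for all $y$.

Set $B_{ji}=b_j+a$. We have $|\kappa b_j|\le1/2$, and $e^z\le1+z+z^2$ for $|z|\le1$. So the sum in the lemma is at most
$$\exp\big(\kappa(|u_y+a|+s_y)\big)\le e^{\kappa\omega/2}=e^{t^2/8}.\qquad\square$$

**Proof of Theorem 1.** Let $t=\sqrt{d/n}$ and $\omega=\omega(t)$.

*Upper bound.* Consider functions bounded by $K$ in absolute value, with at most $2^d$ restrictions to any sample. Symmetrization and the finite-class maximal inequality [24] give
$$\mathbb E\sup|\text{empirical mean}-\text{mean}|\le2K\sqrt{2\log(2^{d+1})/n}\le3.4K\sqrt{d/n}.\tag{4}$$
For the accuracy on the hidden true labels, this is at most $3.4t\le5\omega$.

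Now condition on all $(X_l,Y_l)$, and let $U_f=\sum_l\big(B_{\bar Y_l,f(X_l)}-1[Y_l=f(X_l)]\big)$. There are at most $2^d$ distinct variables $U_f$. Lemma 1 gives $\mathbb Ee^{\pm\kappa U_f}\le e^{d/8}$. By Jensen's inequality,
$$\frac1n\mathbb E\max_f|U_f|\le\frac{\log(2^{d+1})+d/8}{n\kappa}\le7\omega .$$
So the modified empirical risk is uniformly within $12\omega$ of $R$, in expectation. Its minimizer has expected excess risk at most $24\omega$.

*Lower bound.* Let $p,p'$ attain $\omega$, and put $v=p-p'$. We may assume that $v_i=\omega$ for some $i$. Choose $j$ with $v_j\le0$. Let $r$ be $(p+p')/2$ with coordinates $i$ and $j$ exchanged, and set
$$p^+=\frac{p+r+2e_i+2e_j}6,\qquad p^-=\frac{p'+r+2e_i+2e_j}6 .$$
In both vectors, coordinates $i$ and $j$ are at least $1/3$ and the others are at most $1/3$. Also $p_i^\pm-p_j^\pm=\pm(v_i-v_j)/12$. Thus the Bayes label is $i$ under $p^+$ and $j$ under $p^-$, and any other prediction loses at least $\omega/12$. Convexity gives $D(Q^\top p^+,Q^\top p^-)^2\le t^2/6$.

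Let $X$ be uniform on $d$ points, and let $\mathcal F=\{i,j\}^d$. Give each point the posterior $p^+$ or $p^-$ by an independent fair coin. Changing one coin changes the law of the sample by $H^2\le nt^2/(6d)=1/6$, hence by total variation less than $1/2$. Every learner therefore misses the Bayes label at each point with probability at least $1/4$. Its expected excess risk is at least $\omega/48$. $\square$

**Proof of Corollary 1.** The excess risk is at most $2\mathbb E\|p(X)-g(X)\|_\infty$. If $\mathcal K=0$, this is at most $2\omega(0)$. Otherwise apply (2) with $t^2=2\mathcal K$, and then (1). $\square$

## B Proof of Theorem 2

Form the bipartite graph with $c$ class vertices and $c$ label vertices that joins each class to the labels in its list. A walk is *non-backtracking* if it never immediately reverses an edge. Let $M_\ell$ be the largest number of non-backtracking walks of length $\ell$ from one given vertex to another, where the two may coincide.

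**Lemma 2.** *Fix $\zeta\in(0,1/3]$, and let $3\le k\le c^{1/6}$. Put $b=k(k-1)$, $\lambda=\log c/\log b\ge3$, $T=\lfloor(1-\zeta)\lambda\rfloor$ and $\ell_0=\lfloor\lambda/3\rfloor$. With high probability, $M_\ell\le2$ for $\ell\le\ell_0$, and $M_\ell\le\log^{12}c$ for $\ell\le2T$.*

*Proof.* Consider a connected bipartite graph with $e=O(\log c)$ edges, $e+1-z$ vertices and at most two leaves. Call $z$ its cycle rank.

A class vertex is joined to $r$ prescribed labels with probability at most $k(k-1)\cdots(k-r+1)/(c-k)^r$. The numerator is at most $b^{r/2}$ for $r\ge2$, and at most $\sqrt{2b}$ for $r=1$. So the expected number of copies of the graph is at most
$$2b^{e/2}c^{e+1-z}(c-k)^{-e}\le4b^{e/2}c^{1-z}.$$
For bounded $z$ there are only $(\log c)^{O(1)}$ such graphs, since each is a subdivision of a multigraph of bounded size. Let $L=\lceil2/\zeta\rceil$. With high probability, there is no such subgraph in either of two cases:

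- $z=L$ and $e\le2T(L+1)$, where the bound is at most $4c^{2-\zeta(L+1)}\le4c^{-\zeta}$;
- $z=2$ and $e\le3\ell_0$, where the bound is at most $4c^{-1/2}$.

Fix $\ell\le2T$ and two vertices joined by a non-backtracking walk of length $\ell$. Let $U$ be the union of all such walks between them. We build $U$ in stages, starting from a shortest path in $U$ between the two vertices.

If some walk has an edge outside the current graph, take its first such edge. Follow the walk until it meets the current graph or repeats a vertex of this segment. This must happen, because the walk ends in the current graph. As the walk does not backtrack, the edges of the segment are new and distinct. Adding the segment creates no leaf, adds at most $\ell$ edges, and raises the cycle rank by one.

By the first case above, there are fewer than $L$ additions. So $U$ has $O(\log c)$ vertices.

By the second case, $U$ has at most one cycle when $\ell\le\ell_0$. In such a graph, a non-backtracking walk is determined by its ends, its length and its direction around the cycle. Hence $M_\ell\le2$.

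Finally, $2T\le12\ell_0$. Cut a walk of length $\ell\le2T$ into at most $12$ pieces of length at most $\ell_0$. The cut points lie in $U$, so $M_\ell\le2^{12}\,O(\log c)^{11}\le\log^{12}c$ for large $c$. $\square$

**Part (a).** Let $v\in\mathbb R^c$, $u=Q^\top v$ and $\rho=w/(1-w)<1$. Let $N$ be the list of a class $a$, with at most one label removed. Then $\sum_{j\in N}Q_{aj}\ge1-w$. Summing the identity $Q_{aj}v_a=u_j-\sum_{a'\ne a}Q_{a'j}v_{a'}$ over $j\in N$ gives
$$|v_a|\le\frac1{1-w}\sum_{j\in N}|u_j|+\rho\sum_{j\in N}\ \sum_{a'\sim j,\ a'\ne a}|v_{a'}| .$$

Start at any class and apply this inequality $T$ times. Each time, remove the label through which the class was reached. The resulting terms are indexed by non-backtracking walks, so
$$\|v\|_\infty\le\frac{\sum_{s<T}\rho^sM_{2s+1}}{1-w}\,\|u\|_1+\rho^TM_{2T}\|v\|_1 .\tag{5}$$

Note that $\rho^\lambda=c^{-\theta_*}$. Terms with $2s+1>\ell_0$ have $s\ge\lambda/12$. By Lemma 2, they sum to at most $Tc^{-\theta_*/12}\log^{12}c=o(1)$. The first coefficient in (5) is therefore at most
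$$\frac2{(1-w)(1-\rho)}+o(1)=\frac2{1-2w}+o(1).$$
The second is at most $\rho^{-1}c^{-(1-\zeta)\theta_*}\log^{12}c$, which is below $c^{-\theta}$ for small $\zeta$ and large $c$. This proves (3). Theorem 1 gives the risk bounds.

**Part (b).** Let $\tau=(1-w_1)/w_1<1$, and fix $h\ge1$ with $\tau^h\le1/M$. Consider the following finite tree. Generation $0$ consists of two classes with the same first label. For $s<h$, each other label of a class in generation $s$ is the first label of a new class in generation $s+1$. All vertices are otherwise distinct.

The expected number of embeddings of this tree that respect list positions is $(1+o(1))c$. Embeddings with no common class are independent. Two embeddings with a common class form a connected graph of bounded size, and each such graph has $O(c)$ expected copies. So the variance is $O(c)$, and the tree occurs with high probability.

Set $v=1$ and $v=-1$ on the two roots. If $a'$ is attached to the $l$-th label of $a$, set $v_{a'}=-v_aw_l/w_1$. Set $v=0$ elsewhere. The two halves of the tree have opposite signs, so $\sum_av_a=0$. Generation $s$ has $\ell_1$ mass $2\tau^s$, so $\|v\|_1=2Z$ with $1\le Z\le1/(1-\tau)$.

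The vector $Q^\top v$ vanishes except on the non-first labels of generation $h$. Hence $\|Q^\top v\|_1\le2\tau^h(1-w_1)\le1/M$. Let $p$ and $p'$ be the positive and negative parts of $v/Z$. By (1),
$$\omega(M^{-1/2})\ge1/Z\ge1-\tau\ge2w_1-1 .$$
Now apply Theorem 1.

**Part (c).** The number of labels on no list has mean $(1+o(1))e^{-k}c$. Changing one list changes it by at most $k$. By the bounded differences inequality, it is at least $e^{-k}c/2$ with high probability.

The orthogonal projection $P$ onto $\ker Q^\top$ then has a diagonal entry $P_{ii}\ge e^{-k}/2$. The vector $v=Pe_i$ has $v_i=P_{ii}$ and $\|v\|_1\le\sqrt c\,\|v\|=\sqrt{cP_{ii}}$. Its entries sum to zero because $Q\mathbf 1=\mathbf 1$. Normalizing its positive and negative parts gives
$$\omega(0)\ge2v_i/\|v\|_1\ge\sqrt{e^{-k}/c}.$$
Apply Theorem 1 again.

**Part (d).** For $k\le c^{1/6}$, use (5) with $w=1/k$ and $\zeta=1/3$. Here $\theta_*>1/3$ and $T\ge\lambda/3$. The two coefficients are at most $6+o(1)$ and $c^{-1/9}\log^{12}c$.

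For $k>c^{1/6}$, take $B_{ji}=(1[Q_{ij}>0]-k/c)/(1-k/c)$. Then $|B_{ji}|\le1$ and $(QB)_{ii}=1$. For $y\ne i$, condition on the list of $i$. The fraction of the list of $y$ that lies in it has mean within $1/(c-1)$ of $k/c$. Hoeffding's inequality for sampling without replacement and a union bound give, with high probability,
$$\max_{y\ne i}|(QB)_{yi}|\le2\sqrt{2\log c/k}+2/(c-1)\le c^{-1/13}.\qquad\square$$

## C Proof of Theorem 3

Here $C$ depends only on $\Lambda$, while $C_\delta$ may also depend on $\delta$. Both may change from line to line. We use the following result.

**Concentration for permutations** [22, Theorem 3.1]. *Let $x_1,\dots,x_N\in[0,1]$, let $\varphi:[0,1]^N\to\mathbb R$ be convex and $L$-Lipschitz, and let $\sigma$ be a uniformly random permutation. Then $Z=\varphi(x_{\sigma(1)},\dots,x_{\sigma(N)})$ satisfies $P(|Z-\mathbb EZ|\ge u)\le2e^{-a_0u^2/L^2}$ for an absolute constant $a_0>0$.*

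Let $G$ have rows $g_i=\sqrt c\,(Q_{i\cdot}-\mathbf 1/c)$. For every convex $1$-Lipschitz $\varphi$, it follows that
$$P\big(|\varphi(g_i)-\mathbb E\varphi(g_i)|\ge u\big)\le2e^{-cu^2/C}.\tag{6}$$

Let $\bar G=G-\mathbb EG$ have rows $\bar g_i$. We have $\mathbb EG=-\frac{\sqrt c}{c-1}(I-\mathbf 1\mathbf 1^\top/c)$, which has norm $O(c^{-1/2})$. Each $\bar g_i$ has squared norm $\gamma\in[1/\Lambda,\Lambda]$. Its covariance is $\frac\gamma{c-2}\Pi_i$, where $\Pi_i$ projects onto $\{\mathbf 1,e_i\}^\perp$. Applying (6) to linear functions gives
$$\mathbb Ee^{\langle\bar g_i,x\rangle}\le e^{C\|x\|^2/c}.\tag{7}$$
For $v=p-p'$ with $p,p'\in\Delta$, we have $G^\top v=\sqrt c\,Q^\top v$. Since the entries of $Q$ are at most $\Lambda/c$,
$$\|G^\top v\|^2\le2\Lambda\,D(Q^\top p,Q^\top p')^2.\tag{8}$$

### C.1 Nearly null vectors are spread out

**Lemma 3.** *With high probability, $\|G\|\le C$, and $\|v\|\le C\|G^\top v\|+C\|v\|_1/\sqrt c$ for all $v$.*

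*Proof.* The norm bound follows from (7) and a union bound over two $1/4$-nets of the sphere.

Fix a unit vector $v$, and let $A_I=\sum_{a\in I}v_a\bar g_a$. For a uniformly random subset $I$,
$$\|\bar G^\top v\|^2-\gamma=4\,\mathbb E_I\langle A_I,A_{I^c}\rangle .$$
For fixed $I$, the two vectors are independent and satisfy (7). Let $z$ be a standard Gaussian vector. With the constant $C$ of (7) and $|\lambda|\le c/(4C)$,
$$\mathbb Ee^{\lambda\langle A_I,A_{I^c}\rangle}\le\mathbb Ee^{C\lambda^2\|A_I\|^2/c}=\mathbb Ee^{\lambda\sqrt{2C/c}\,\langle A_I,z\rangle}\le\mathbb Ee^{2C^2\lambda^2\|z\|^2/c^2}\le e^{4C^2\lambda^2/c}.$$
The inequalities of Jensen and Chernoff now give $P(\|\bar G^\top v\|^2\le\gamma/2)\le e^{-c/C}$.

Unit vectors with at most $\alpha c$ nonzero entries have a net of small constant mesh and size $(C/\alpha)^{\alpha c}$. Take $\alpha$ to be a small constant. A union bound and the norm bound then give $\|G^\top v\|\ge\|v\|/C$ for all vectors with at most $\alpha c$ nonzero entries.

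A general $v$ is within $C\|v\|_1/\sqrt c$ of its restriction to its $\lfloor\alpha c\rfloor$ entries of largest magnitude. Using $\|G\|\le C$ once more proves the claim. $\square$

### C.2 The resolvent

For $0<s\le1$, let $S=(I+GG^\top/s^2)^{-1}$. Call $s$ *dyadic* if it is a power of $1/2$.

**Lemma 4.** *There are constants $A=A(\Lambda,\delta)\ge24\Lambda$ and $A'=A'(\Lambda)\ge1$ such that, with probability at least $1-\delta/3-o(1)$:*

*(i) $\operatorname{tr}S\ge cs/(12\Lambda)$ for all dyadic $s\ge A/c$;*

*(ii) $\max_iS_{ii}\le64\Lambda^2s$ for all dyadic $s\ge A'\log c/c$.*

*Proof.* Put
$$\mu=\frac{\operatorname{tr}S}c,\qquad R_i=\Big(I+s^{-2}\sum_{a\ne i}g_ag_a^\top\Big)^{-1},\qquad\xi_i=\|R_i^{1/2}g_i\| .$$
The Sherman–Morrison formula gives $S_{ii}=s^2/(s^2+\xi_i^2)$. The matrices $GG^\top$ and $G^\top G$ have the same spectrum, so interlacing gives $c\mu\le\operatorname{tr}R_i\le c\mu+1$.

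Let $\mathbb E_i$ average over $g_i$ alone. Since $0\preceq R_i\preceq I$,
$$\mathbb E_i\xi_i^2=\frac\gamma{c-2}\operatorname{tr}(\Pi_iR_i)+\|R_i^{1/2}\mathbb Eg_i\|^2=\gamma\mu+O(1/c).$$
The variable $\xi_i$ is a convex $1$-Lipschitz function of $g_i$. By (6), its conditional variance is $O(1/c)$. Hence $|\mathbb E_i\xi_i-\sqrt{\gamma\mu}|\le C/\sqrt c$ for every realization of $G$.

Call $i$ *good* if $|\xi_i-\sqrt{\gamma\mu}|\le\sqrt s/(8\Lambda)$. By (6), each index fails to be good with probability at most $2e^{-cs/C}$. By Markov's inequality, more than half fail with probability at most $4e^{-cs/C}$. For large $A$, these probabilities sum to at most $\delta/3$ over dyadic $s\ge A/c$. For large $A'$, with high probability all indices are good at all dyadic $s\ge A'\log c/c$.

A good index has $S_{ii}\ge s^2/(3s+2\gamma\mu)$. If at least half are good, averaging gives $6s\mu+4\gamma\mu^2\ge s^2$. This forces $\mu\ge s/(12\Lambda)$, which is (i).

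It follows that $\sqrt{\gamma\mu}\ge\sqrt s/(4\Lambda)$. Every good index then has $\xi_i\ge\sqrt s/(8\Lambda)$, which gives (ii). $\square$

### C.3 The smallest singular value

The next lemma is needed only for the upper bound when $n\ge c^3d$. Its proof follows the method of [21].

**Lemma 5.** *With probability at least $1-\delta/3-o(1)$, $\|v\|\le C_\delta\,c\,\|G^\top v\|$ for all $v\perp\mathbf 1$.*

*Proof.* Fix $i$. The $c-1$ other rows lie on an affine hyperplane of $\mathbf 1^\perp$. So there are a unit vector $x\perp\mathbf 1$ and a number $z$, depending only on those rows, with $\langle g_a,x\rangle=z$ for all $a\ne i$. Put $h_i=|\langle g_i,x\rangle-z|$. For $v\perp\mathbf 1$,
$$\|G^\top v\|\ge|\langle G^\top v,x\rangle|=|v_i|\,h_i .\tag{9}$$
We show that $P(h_i\le u/\sqrt c)\le Cu+o(1)$ for each fixed $u>0$.

Call a unit vector $y\perp\mathbf 1$ *flat* if there are fewer than $\alpha c$ disjoint pairs $j,j'\ne i$ with $|y_j-y_{j'}|\ge\alpha/\sqrt c$. Removing a maximal family of such pairs shows that a flat vector is within $\alpha$ of the projection onto $\mathbf 1^\perp$ of a vector with at most $3\alpha c$ nonzero entries. The flat vectors therefore contain a $4\alpha$-net of size at most $(2/\alpha)^{6\alpha c}$.

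Fix a unit vector $y\perp\mathbf 1$, and pair up the rows other than $i$. The differences $\langle g_a-g_{a'},y\rangle$ are independent and have fourth moments at most $C/c^2$. All but at most three have variance at least $1/(Cc)$, because $\|\Pi_ay\|^2=1-cy_a^2/(c-1)$. By the Paley–Zygmund and Chernoff inequalities, their squares sum to at least $1/C$ with probability at least $1-e^{-c/C}$. These constants do not depend on $\alpha$.

Choose $\alpha$ small. The net and the bound $\|G\|\le C$ show that, with high probability, this sum of squares is positive for every flat $y$. It is zero for $y=x$. So $x$ is not flat.

Condition on the other rows, and take $\lceil\alpha c\rceil$ pairs witnessing that $x$ is not flat. Two distinct random entries of $c\pi$ lie in $[0,\Lambda]$ and have mean squared difference at least $2/\Lambda$. So they differ by at least $\Lambda^{-1/2}$ with probability at least $\Lambda^{-3}$. By the bounded differences inequality for permutations, with high probability at least $c/C$ of our pairs receive such entries in row $i$.

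Now condition on everything except the order within these pairs. Then $\langle g_i,x\rangle$ is a constant plus a sum of $N\ge c/C$ independent signs, with coefficients of magnitude at least $r=1/(Cc)$. By Erdős's theorem [23], such a sum lies in any open interval of length $2r$ with probability at most $N^{-1/2}$. Covering an interval of length $2u/\sqrt c$ proves the claim about $h_i$.

Finally, suppose that a unit vector $v\perp\mathbf 1$ has $\|G^\top v\|\le u/c$. Lemma 3 gives $\|v\|_1\ge\sqrt c/C$. Hence at least $c/C$ entries have $|v_i|\ge1/(C\sqrt c)$, and by (9) each of them has $h_i\le Cu/\sqrt c$. By Markov's inequality, this has probability at most $Cu+o(1)$. Choose $u$ small. $\square$

### C.4 Bounds on the modulus

Assume the conclusions of Lemmas 3–5. Assume also that all column sums of $Q$ are at least $1/2$, which holds with high probability by Hoeffding's inequality. For large $c$, these events hold together with probability at least $1-\delta$.

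**Upper bound.** Let $v=p-p'$ with $D(Q^\top p,Q^\top p')\le t$. For dyadic $s\ge A'\log c/c$, Cauchy–Schwarz and Lemma 4(ii) give
$$v_i^2\le S_{ii}\,v^\top S^{-1}v\le C\big(s\|v\|^2+\|G^\top v\|^2/s\big).\tag{10}$$
By (8) and Lemma 3, the right side is at most $C(s/c+t^2/s)$.

Let $t_1=c^{-3/2}\log c$. For $t\ge t_1$, take the smallest dyadic $s\ge\min\{1,A't\sqrt c\}$. This gives
$$\omega(t)\le C\big(t+\sqrt t\,c^{-1/4}\big).$$
For $c^{-3/2}\le t\le t_1$, monotonicity gives
$$\omega(t)\le\omega(t_1)\le C\sqrt{\log c}/c\le C\sqrt{\log c}\,\sqrt t\,c^{-1/4}.$$
For smaller $t$, use (10) with $s$ of order $\log c/c$, together with (8) and Lemma 5. This gives $\omega(t)\le C_\delta\sqrt{c\log c}\;t$.

**Lower bound.** Let $s\ge A/c$ be dyadic, and define
$$S'=S-\frac{S\mathbf 1\mathbf 1^\top S}{\mathbf 1^\top S\mathbf 1}.$$
Then $S'\mathbf 1=0$ and $S'S^{-1}S'=S'$. Since $S^2\preceq S$, we have $\operatorname{tr}S'\ge\operatorname{tr}S-1\ge cs/(24\Lambda)$.

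Choose $i$ with $S'_{ii}\ge s/(24\Lambda)$, and put $v=S'e_i/\sqrt{cS'_{ii}}$. Then
$$v\perp\mathbf 1,\qquad v_i\ge\sqrt{\frac s{24\Lambda c}},\qquad\|v\|^2+\frac{\|G^\top v\|^2}{s^2}=\frac1c .$$
In particular, $\|v\|_1\le1$. Add $(1-\|v\|_1/2)\mathbf 1/c$ to the positive and negative parts of $v$. This gives $p,p'\in\Delta$ with $p-p'=v$ and $p+p'\ge\mathbf 1/c$.

Every entry of $Q^\top(p+p')$ is at least $1/(2c)$. So $D(Q^\top p,Q^\top p')^2\le2\|G^\top v\|^2\le2s^2/c$, and
$$\omega\big(s\sqrt{2/c}\big)\ge\sqrt{s/(24\Lambda c)} .$$

Let $s_0$ be the smallest dyadic number that is at least $A/c$, and put $t_0=s_0\sqrt{2/c}$. We obtain three bounds:

- For $t_0\le t\le c^{-1/2}$, rounding to a dyadic scale gives $\omega(t)\ge\sqrt t\,c^{-1/4}/C$.
- For $t<t_0$, we have $\omega(t)\ge t\,\omega(t_0)/t_0\ge\sqrt c\,t/C_\delta$.
- For $c^{-1/2}\le t\le1$, we have $\omega(t)\ge t/\sqrt2$.

Since $t_0$ is within a factor $C_\delta$ of $c^{-3/2}$, Theorem 1 with $t=\sqrt{d/n}$ completes the proof. $\square$

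## D Proofs of Corollary 2 and Theorem 4

Both proofs use the identity
$$\mathbb E\big[B_{\bar Y,f(X)}-1[Y=f(X)]\ \big|\ X,Y\big]=(QB-I)_{Y,f(X)}.\tag{11}$$

**Proof of Corollary 2.** Let $f^*$ attain $R^*$. For $f\in\mathcal F$, put $e=R(f)-R^*$ and $Z=B_{\bar Y,f^*(X)}-B_{\bar Y,f(X)}$. The two classifiers disagree with probability at most $e+2R^*$. Hence $|Z|\le2K$ and $\mathbb EZ^2\le4K^2(e+2R^*)$. By (11), $\mathbb EZ\ge e-2\eta(e+2R^*)$.

For $f=\hat f_B$, the empirical mean of $Z$ is at most zero. Bernstein's inequality and a union bound give, with probability at least $1-\delta$,
$$e\le2\eta(e+2R^*)+2K\sqrt{2(e+2R^*)L/n}+3KL/n .$$
Now use $2\eta e\le e/4$ and $2K\sqrt{2eL/n}\le e/4+8K^2L/n$, and rearrange. $\square$

**Proof of Theorem 4.** Let $J$ be the law of $(Y,\bar Y)$. It has at most $kc$ atoms, so $\mathbb E\|\hat J-J\|_1\le\sqrt{kc/m}$.

On $[-K,K]^{c\times c}$, the functions $\mathrm{bias}_J$ and $\mathrm{bias}_{\hat J}$ differ by at most $2K\|\hat J-J\|_1$. The minimum of $\mathrm{bias}_J$ on this set is at most $\eta$. Therefore
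$$\mathbb E\,\mathrm{bias}_J(\hat B)\le\eta+4K\sqrt{kc/m}.$$

Condition on $\hat B$. By (11), the modified risk of every classifier is within $\mathrm{bias}_J(\hat B)$ of its true risk. By (4), its empirical version has expected uniform error at most $3.4K\sqrt{d/n}$. The excess risk of the empirical minimizer is at most twice the sum of these errors. $\square$
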